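# Truncated Conjugate Gradients Destabilize Stochastic Newton Steps: Error Floors and Critical Batch Sizes for HessianFR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type algorithms for minimax optimization, like Hessian-free methods for minimization, replace the Hessian inverse by $k$ steps of the conjugate gradient method (CG) and apply it to a minibatch gradient. We show that this combination can fail even when the Hessian is exact, and we determine when it fails on high-dimensional quadratic problems with Gaussian data. CG fits its polynomial to the gradient noise, and the resulting preconditioner may be negative on part of the spectrum. In that case, additive noise makes strict local minimax points unstable for every batch size and every timescale ratio. On least-squares problems, the iteration diverges in mean for every learning rate when the batch size is below a fixed fraction of the dimension. For small learning rates, the limiting error and, under one side condition, the critical batch size are given by the Lagrange multiplier of a $k$-dimensional convex program. The failure never occurs with one CG step or with the exact inverse. It occurs for every $k\ge2$ on sufficiently ill-conditioned Marchenko–Pastur spectra.

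## 1. Introduction

In a sequential game $\min_x\max_y f(x,y)$, the natural local solution is the local minimax point of Jin, Netrapalli and Jordan [9]. Follow-the-Ridge (FR) [16] reaches such points by correcting the follower's step with the inverse of the follower's Hessian. GDN [18] lets the follower take a Newton step. HessianFR, introduced by Gao, Liu, Ng and Zhou [5], adds a Newton term to the follower's gradient term in FR. Other algorithms with stronger selection guarantees under exact gradients have appeared since [3].

Gao et al. prove that minibatch HessianFR converges locally, up to a sampling error, when the inverse is computed exactly. Their implementation approximates the inverse, for example by a few CG steps. They report that more CG steps reduce the iteration count with full gradients, whereas with minibatches five steps did no better than one. Hessian-free training of neural networks [10, 11] uses the same combination of minibatches and truncated CG. We ask whether truncation merely slows the method down, or whether it changes where the method goes.

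The analyses that we know do not answer this question. Some assume that the inverse Hessian estimate is positive definite and conditionally uncorrelated with the gradient sample [1, 4]. Truncated CG need satisfy neither assumption. Others require accurate gradients or keep a sampling term in the upper bound [5, 12, 17].

Three earlier ideas are close to ours. CG depends nonlinearly on its right-hand side, and Gratton et al. [6] study its derivative. A preconditioner computed from the gradient samples can prevent convergence, as Reddi, Kale and Kumar [14] showed for Adam. CG coefficients become deterministic in high dimension, as in the work of Paquette and Trogdon [13]. In our setting the correlation with the sample vanishes in the limit, but the limiting preconditioner has the wrong sign. Our Lyapunov function has the entropy form used in Lotka–Volterra and selection dynamics [7, 8].

Our contributions, all for large follower dimension $d$, are as follows.

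- We identify a threshold $c_*$ for the ratio of the follower's gradient and Newton learning rates. Below it, stochastic HessianFR is repelled from strict local minimax points at every batch size (Theorem 3.3).
- For least squares with batches up to a fixed fraction of $d$, the same threshold separates divergence at every learning rate from convergence at small ones (Theorem 3.6). Thus the gradient term that HessianFR keeps beside the Newton term can be necessary.
- For small learning rates, we determine the limiting error and the critical batch size (Theorems 3.8 and 3.9).

For example, take noiseless Gaussian linear regression with an inverse-Wishart spectrum of condition number $49$. With the exact inverse, or with one CG step, the damped Newton iteration converges at batch size one. With two CG steps and a small learning rate, it diverges almost surely below batch size approximately $d/70$ and converges above it (Section 4).

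## 2. Preliminaries

**Notation.** The follower's negative Hessian is $H=-H_{yy}=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Its eigenvalues lie in $\Lambda=[\mu,L]$, where $0<\mu<L$, and $\kappa=L/\mu$. We write $\|R\|_\infty=\max_\Lambda|R|$ for a polynomial $R$, and $|m|$ for the mass of a measure $m$. For an interval $I$, the vector $u_I$ keeps the coordinates of $u$ with $\lambda_i\in I$.

Constants $C$ and sequences $\epsilon_d\to0$ may change from line to line. They never depend on the iterate, the batch size, the noise level or the learning rate $\eta$, and $C$ does not depend on $d$.

### 2.1 HessianFR with Truncated CG

Let $\hat f$ be the average of $b$ fresh independent sample payoffs. The algorithm is

$$
\begin{aligned}
x_{t+1}&=x_t-\eta_x\nabla_x\hat f,\\
y_{t+1}&=y_t+\eta_{y1}\nabla_y\hat f+\mathrm{CG}_k\big(\eta_{y2}\nabla_y\hat f-\eta_xH_{yx}\nabla_x\hat f\big).
\end{aligned}\tag{2.1}
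$$

Here $\mathrm{CG}_k(r)$ approximates $H^{-1}r$ by $k$ CG steps, started at zero, on the system with matrix $H^p$ and right-hand side $H^{p-1}r$. The choice $p=1$ is standard CG, and $p=2$ is the squared system used in [5]. We put

$$\eta=\eta_{y2},\qquad c=\eta_{y1}/\eta_{y2}\ge0,$$

and keep $k$, $p$ and $c$ fixed.

Let $\mathcal V=\operatorname{span}\{\lambda^p,\lambda^{2p},\dots,\lambda^{kp}\}$. Consider a finite measure $m$ on $\Lambda$ with at least $k$ points in its support. Let $Q_m$ be the $L^2(m)$ projection of the constant $1$ onto $\mathcal V$, and set

$$P_m=1-Q_m,\qquad \psi_m(\lambda)=Q_m(\lambda)+c\lambda .$$

The normal equations are

$$\int P_mR\,dm=0\qquad(R\in\mathcal V).\tag{2.2}$$

A vector subscript $w$ refers to the measure $\sum_iw_i^2\delta_{\lambda_i}$. Since CG minimizes the energy norm of the error over the Krylov space,

$$H^{p/2}\,\mathrm{CG}_k(r)=Q_w(H)w,\qquad w=H^{p/2-1}r .$$

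Suppose the leader is held fixed and $y^*$ is the best response. Put $u=H^{p/2}(y-y^*)$ and $w=-H^{p/2-1}\nabla_y\hat f$. Then (2.1) becomes

$$u^+=u-\eta\,\psi_w(H)\,w .\tag{2.3}$$

For $p=1$, the quantity $\|u\|^2$ is twice the follower's optimality gap. If also $c=0$, then (2.3) is the damped Hessian-free Newton method.

### 2.2 Properties of the CG Polynomial

**Lemma 2.1 (Boundedness and Lipschitz continuity).** For measures and vectors with at least $k$ points in their spectral support:

(a) $\|P_m\|_\infty\le\kappa^{pk}$.

(b) $\int\psi_m\,dm\ge\kappa^{-2p}|m|$. In particular, $\|\psi_m\|_\infty\ge\kappa^{-2p}$.

(c) $\|(Q_w-Q_{w'})(H)w\|\le C\|w-w'\|$. In particular, $w\mapsto Q_w(H)w$ is Lipschitz.

*Proof.* (a) By (2.2), $P_m$ is the orthogonal polynomial of degree $k$ in the variable $\lambda^p$ for the measure $\lambda^p\,dm$. Hence $P_m=\prod_{j\le k}(1-\lambda^p/r_j)$ with all $r_j\in[\mu^p,L^p]$.

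(b) Comparing with the projection onto $\lambda^p$ alone gives

$$\int Q_m\,dm=\int Q_m^2\,dm\ge\frac{(\int\lambda^p\,dm)^2}{\int\lambda^{2p}\,dm}\ge\kappa^{-2p}|m| .$$

(c) Let $R=Q_w-Q_{w'}=P_{w'}-P_w\in\mathcal V$. Using (2.2) for both vectors, and then (a),

$$\|R(H)w\|^2=\sum_i(RP_{w'})(\lambda_i)\,(w_i^2-w_i'^2)\le C\|R(H)w\|\,\|w-w'\|+C\|w-w'\|^2 .$$

This implies the claim. ∎

### 2.3 Two Noise Models

**Model A (additive noise).** The payoff $f$ is quadratic, and the samples are $f_j(x,y)=f(x,y)+\zeta_j^\top y$. Here $\zeta_j\sim N(0,\Sigma)$, with $\Sigma$ diagonal and positive definite. Every sample has the same Hessian, so it does not matter which minibatch supplies it. Set

$$v=\frac{\operatorname{tr}(H^{p-2}\Sigma)}{b},\qquad \Gamma=\frac{H^{p-2}\Sigma}{\operatorname{tr}(H^{p-2}\Sigma)} .$$

**Model R (regression).** The leader is fixed, and the follower's sample payoff is $-\frac12(a_j^\top(y-y^*)-\tau\zeta_j)^2$. Here $a_j\sim N(0,H)$ and $\zeta_j\sim N(0,1)$ are independent, and $\tau\ge0$. CG uses the exact Hessian $H$, with $p=1$. If $\tau=0$, we assume $u_0\neq0$. Set

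$$\varsigma^2=\tau^2+\|u\|^2,\qquad v=v(u)=\varsigma^2d/b,\qquad \Gamma=\mathrm{Id}/d .$$

In both models, given $u$, we have in law

$$w=\chi u+\sqrt{\chi v}\,(\mathrm{Id}-\theta uu^\top)\xi,\qquad \xi\sim N(0,\Gamma),\tag{2.4}$$

with $\chi$ independent of $\xi$. In Model A, $\chi=1$ and $\theta=0$. In Model R, $b\chi$ is chi-squared with $b$ degrees of freedom and $\theta=1/(\varsigma(\varsigma+\tau))$.

To verify this for Model R, put $z_j=H^{-1/2}a_j$ and $r_j=z_j^\top u-\tau\zeta_j$, so that $w=\frac1b\sum_jr_jz_j$. The Gaussian vector $z_j-r_ju/\varsigma^2$ is independent of $r_j$ and has covariance $\mathrm{Id}-uu^\top/\varsigma^2=(\mathrm{Id}-\theta uu^\top)^2$. Now take $\chi=\sum_jr_j^2/(b\varsigma^2)$.

**Assumption 2.2 (Limiting noise spectrum).** As $d\to\infty$, the measures $\sum_i\Gamma_{ii}\delta_{\lambda_i}$ converge weakly to a probability measure $\sigma$ that has no atoms and has support $\Lambda$.

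This assumption is in force throughout. It implies that $\gamma:=\max_i\Gamma_{ii}\to0$. By (2.4), the noise $n=w-u$ satisfies

$$\mathbb E n=0,\qquad \|\operatorname{Cov}n\|\le2\gamma v,\qquad \mathbb E\|n\|^4\le Cv^2 .\tag{2.5}$$

We compare signal with noise through the measure

$$\nu_u=v^{-1}\sum_iu_i^2\,\delta_{\lambda_i},$$

and write $\bar Q,\bar P,\bar\psi$ for the polynomials of $\sigma+\nu_u$. In Model R,

$$|\nu_u|=\frac bd\cdot\frac{\|u\|^2}{\tau^2+\|u\|^2}\le\frac bd .\tag{2.6}$$

The map $\nu\mapsto Q_{\sigma+\nu}$ is weakly continuous, because the Gram matrix in (2.2) dominates that of $\sigma$.

## 3. Stochastic HessianFR with Truncated CG

We first compute the mean update. We then prove instability of the full game, divergence with small batches, and the formulas for the error floor and the critical batch size.

### 3.1 The Mean Update

When noise dominates the sampled gradient, CG should return a polynomial close to $Q_\sigma$. The mean step then points the wrong way wherever $\psi_\sigma<0$. Such points exist exactly when $c<c_*$, where

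$$c_*=\max_{\lambda\in\Lambda}\frac{-Q_\sigma(\lambda)}{\lambda}.$$

The next two lemmas make this precise.

**Lemma 3.1 (Concentration).** Let $\tilde w=w/\sqrt{\chi v}$, and let $\mathcal P$ be the polynomials of degree at most $pk$. Fix an interval $I\subseteq\Lambda$ of positive length. The following hold uniformly in $u$.

(a) There is $c_I>0$ such that, with probability at least $1-\epsilon_d$,

$$\sum_{\lambda_i\in I}R(\lambda_i)^2\tilde w_i^2\ge c_I\|R\|_\infty^2\qquad\text{for all }R\in\mathcal P .$$

(b) $\mathbb E\|Q_w-\bar Q\|_\infty^2\le\epsilon_d$.

*Proof.* Write $\tilde w=\bar u+\xi+\omega$, where $\bar u=u/\sqrt v$ and $\omega=(\sqrt\chi-1)\bar u-\theta uu^\top\xi$. In Model A, $\omega=0$. In Model R, we have $\mathbb E(\sqrt\chi-1)^2\le2/b$, $\|\bar u\|^2\le b/d$ and $\theta\|u\|^2\le1$. Hence $\mathbb E\|\omega\|^2\le C/d$.

Let $m$ be the restriction of $\sigma+\nu_u$ to $I$. Since $\sigma|_I$ has infinite support, $\|R\|_\infty\le C\|R\|_{L^2(m)}$ on $\mathcal P$. We claim that, for $R_1,R_2\in\mathcal P$,

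$$\mathbb E\Big|\sum_{\lambda_i\in I}(R_1R_2)(\lambda_i)\tilde w_i^2-\int R_1R_2\,dm\Big|\le\epsilon_d\|R_1\|_{L^2(m)}\|R_2\|_\infty .\tag{3.1}$$

Normalize both norms to one and expand $\tilde w_i^2$.

- The terms $\bar u_i^2$ give exactly the integral against $\nu_u|_I$.
- The terms $\xi_i^2$ have total variance at most $C\gamma$. Their mean converges to the integral against $\sigma|_I$, uniformly in $R_1,R_2$, by Assumption 2.2.
- The terms $2\bar u_i\xi_i$ have mean zero and total variance at most $4\gamma$.
- The remaining terms are bounded by $C(1+\|\xi\|)\|\omega\|+C\|\omega\|^2$.

This proves (3.1). Apply it to pairs from an $L^2(m)$-orthonormal basis of $\mathcal P$. With probability at least $1-\epsilon_d$, the empirical Gram matrix is then at least half the identity, which gives (a).

For (b), take $I=\Lambda$ and $R=Q_w-\bar Q$. By (2.2),

$$\sum_iR(\lambda_i)^2\tilde w_i^2=\sum_i(R\bar P)(\lambda_i)\tilde w_i^2 .$$

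Expand $R$ in an $L^2(m)$-orthonormal basis of $\mathcal V$. Each basis element is orthogonal to $\bar P$. By (3.1) and Lemma 2.1(a), the right side is at most $Y\|R\|_{L^2(m)}$, where $\mathbb EY\le\epsilon_d$. On the Gram event we obtain $\|R\|_\infty\le CY$. Since $R$ is always bounded, (b) follows. ∎

To treat arbitrarily small learning rates, we need the error in each coordinate of the mean step to be proportional to that coordinate.

**Lemma 3.2 (Coordinatewise drift).** For every $u$ and $i$,

$$\big|\mathbb E[\psi_w(\lambda_i)w_i]-\bar\psi(\lambda_i)u_i\big|\le\epsilon_d|u_i| .$$

*Proof.* Put $F(w)=Q_w(\lambda_i)-\bar Q(\lambda_i)$. Since $\mathbb Ew_i=u_i$, it suffices to bound $\mathbb E[F(w)w_i]$.

Let $J$ change the sign of coordinate $i$. Define $w'$ by (2.4) with $Ju$ in place of $u$ and the same $\chi,\xi$. Then $w'$ has the law of $Jw$, and $F(Jw)=F(w)$. Therefore $\mathbb E[F(w')w_i']=-\mathbb E[F(w)w_i]$, and

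$$2\,\mathbb E[F(w)w_i]=\mathbb E[F(w')(w_i-w_i')]+\mathbb E[(F(w)-F(w'))w_i].\tag{3.2}$$

Let $u^0$ be $u$ with coordinate $i$ set to zero. From (2.4),

$$\|w-w'\|\le|u_i|Y,\qquad Y=2\chi+2\theta\sqrt{\chi v}\,\big(\|u\|\,|\xi_i|+|\xi^\top u^0|\big).$$

We have $\mathbb EY^2\le C$, using $\theta\le\varsigma^{-2}$ in Model R. By Lemma 3.1(b), the first term on the right of (3.2) is at most $\epsilon_d|u_i|$ in absolute value.

For the second term, let $\mathcal E$ be the event in Lemma 3.1(a) with $I=\Lambda$. Lemma 2.1(c) always gives $|(F(w)-F(w'))w_i|\le C|u_i|Y$. So the complement of $\mathcal E$ contributes at most $\epsilon_d|u_i|$.

On $\mathcal E$, the same lemma gives $|F(w)-F(w')|\le C|u_i|Y/\sqrt{\chi v}$. Write $w_i=\chi u_i+\sqrt{\chi v}\,\xi_i'$, where $\mathbb E\xi_i'^2\le\gamma$. Then on $\mathcal E$,

$$|(F(w)-F(w'))w_i|\le|u_i|\Big(\chi|F(w)|+\chi|F(w')|+CY|\xi_i'|\Big).$$

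By Cauchy–Schwarz, the bracket has mean at most $\epsilon_d$. ∎

### 3.2 Instability of Strict Local Minimax Points

In Model A, suppose the origin is a strict local minimax point. That is, it is a critical point, and with $B=H_{xy}$ the Schur complement $S=H_{xx}+BH^{-1}B^\top$ is positive definite. With the exact inverse, the origin is strictly stable for small learning rates [5].

We use the following form of a theorem of Brandière and Duflo [2]. Consider

$$z_{t+1}=z_t+\eta_t\big(h(z_t)+\varepsilon_{t+1}\big),\qquad \eta_t=\eta_0(t+1)^{-a},\quad \tfrac12<a\le1,$$

with martingale differences $\varepsilon_t$. Let $h$ be smooth with $h(0)=0$, and let $Dh(0)$ have an eigenvalue with positive real part. Suppose that, on the event $z_t\to0$, the conditional fourth moments of the noise are bounded and the conditional mean norm of its unstable component is eventually bounded away from zero. Then this event has probability zero.

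**Theorem 3.3 (Instability at every batch size).** In Model A, let $c<c_*$ and let $d$ be sufficiently large. Take any leader dimension, any $H_{xx}$ and $B$ with $S\succ0$, any batch size and any ratio $\rho=\eta_x/\eta>0$. Then the expected update of (2.1) has a real Jacobian eigenvalue larger than $1$ at the origin. With the decreasing learning rates above and fixed ratios $\rho,c$, the iterates converge to the origin with probability zero.

*Proof.* The map $u\mapsto\mathbb E[Q_w(H)w]$ is a Gaussian convolution of a Lipschitz map, so it is smooth. By Lemma 3.2, its $i$-th coordinate vanishes when $u_i=0$. Its Jacobian at zero is therefore a diagonal matrix $\tilde Q$, and $|\tilde Q_{ii}-Q_\sigma(\lambda_i)|\le\epsilon_d$.

Put $\tilde P=\mathrm{Id}-\tilde Q$ and $\tilde\Psi=\tilde Q+cH$. Since $\psi_\sigma<0$ on an interval, $\tilde\Psi$ has a negative entry for large $d$.

Use the coordinates $x$ and $e=y-H^{-1}B^\top x$. Then $\nabla_yf=-He$ and $\nabla_xf=g:=Sx+Be$. The expected update is $z\mapsto z+\eta h(z)$, where $h(0)=0$ and

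$$Dh(0)(x,e)=\big(-\rho g,\ -\tilde\Psi e+\rho\tilde PH^{-1}B^\top g\big).$$

Eliminating $x$, we see that $\vartheta>0$ is an eigenvalue if some $e\ne0$ satisfies

$$(\vartheta+\tilde\Psi)e=\tilde PH^{-1}K(\vartheta)e,\qquad K(\vartheta)=\rho\vartheta B^\top(\vartheta+\rho S)^{-1}B .$$

The matrix $K(\vartheta)$ is symmetric, continuous and bounded on $[0,\infty)$, and $K(0)=0$. Set $e_i=0$ whenever $\tilde P_{ii}=0$, and restrict to the other coordinates. It suffices to show that the symmetric matrix

$$M(\vartheta)=H\tilde P^{-1}(\vartheta+\tilde\Psi)-K(\vartheta)$$

is singular for some $\vartheta>0$.

Let $n_-$ be the number of negative entries of $\tilde P$. For large $\vartheta$, the matrix $M(\vartheta)$ has exactly $n_-$ negative eigenvalues. On the other hand, $\tilde P+\tilde\Psi=\mathrm{Id}+cH$ is positive, so $\tilde P_{ii}$ and $\tilde\Psi_{ii}$ are never both nonpositive. Thus $M(0)$ has a negative entry whenever either of them is negative, and it has at least $n_-+1$ negative eigenvalues. An eigenvalue of $M(\vartheta)$ must therefore cross zero. This gives the Jacobian eigenvalue $1+\eta\vartheta>1$.

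It remains to check the noise conditions. The update is Lipschitz in the state and in the Gaussian sample. Hence the fourth moments of the noise are bounded, and its law varies continuously with the state.

Let $(l_x,l_e)$ be a left eigenvector for $\vartheta$. If $l_e=0$, then $-\rho Sl_x=\vartheta l_x$, which is impossible. At the origin, the noise along this eigenvector is $-l_e^\top H^{-p/2}\psi_w(H)w$ with $w=\sqrt v\,\xi$. If this vanished almost surely, then by continuity it would vanish for all $w$ with exactly $k$ points in their spectral support. For those $w$ we have $\psi_w(H)w=(\mathrm{Id}+cH)w$, and such vectors span $\mathbb R^d$. This contradicts $l_e\ne0$, so the cited theorem applies. ∎

### 3.3 Divergence with Small Batches

From now on the leader is fixed and we study (2.3). We need two lemmas to pass from the mean drift to individual trajectories. For a function $V$, write $\Delta V=V(u^+)-V(u)$.

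**Lemma 3.4 (No sudden collapse).** In Model R,

$$\mathbb E\Big(\log^+\frac{v(u)}{v(u^+)}\Big)^2\le C\log^2(2bd).$$

Fix $d,b,\eta$, and suppose $V$ differs from a multiple of $\log v$ by a bounded function. Then almost surely

$$V(u_T)-\sum_{t<T}\mathbb E[\Delta V\mid u_t]=o(T).$$

*Proof.* The data $(z_j,\zeta_j)_{j\le b}$ form a standard Gaussian vector in dimension $N=b(d+1)$. The vector $w$ is homogeneous of degree two in these data, and $\psi_w$ is scale invariant. Hence $\|\psi_w(H)w\|=WY$, where $W$ is chi-squared with $N$ degrees of freedom and is independent of $Y$.

The density of $\log W$ is at most $\sqrt N$. Since $\|u^+\|\ge\big|\|u\|-\eta WY\big|$, for $u\neq0$ we get

$$\Pr(\|u^+\|\le\delta\|u\|)\le3\sqrt N\,\delta\qquad(0<\delta\le\tfrac12).$$

The first claim follows from $v(u)/v(u^+)\le\max(1,\|u\|^2/\|u^+\|^2)$, and it is trivial when $u=0$.

For fixed $d,b,\eta$, the ratio $v(u^+)/v(u)$ also has bounded mean. Thus $\Delta V$ has uniformly bounded conditional second moments. The martingale strong law gives the second claim. ∎

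**Lemma 3.5 (Growth of a spectral window).** Fix an interval $I\subseteq\Lambda$ of positive length, $\delta>0$ and $K\ge1$. There are $\alpha,\eta_0\in(0,1]$ and $d_0$ such that the function $Z(u)=\|u_I\|^2+\alpha\eta\,v(u)$ satisfies

$$\mathbb E\,\Delta\log Z\ge-2\eta\Big(\max_I\bar\psi+\delta\Big)$$

for all $u$, all $d\ge d_0$ and all $0<\eta\le\eta_0$. In Model R we also require $b\le Kd$ and $\eta\le2b/d$.

*Proof.* Write $Z(u)=u^\top Gu+z_0$, where $G$ is diagonal, $0\preceq G\preceq3\,\mathrm{Id}$ and $z_0\ge0$. Put $s=\psi_w(H)w$ and $Z^+=Z(u^+)$, and define

$$X=\frac{Z^+-Z}{Z}=\frac{-2\eta\,u^\top Gs+\eta^2s^\top Gs}{Z}.$$

*First moment.* Lemma 3.2 gives

$$\mathbb E\,u^\top Gs\le\big(\max_I\bar\psi+\epsilon_d\big)Z+C\alpha\eta v .$$

Lemmas 3.1(a) and 2.1(b), together with $\mathbb E\chi=1$ and $\mathbb E\chi^2\le3$, give $\mathbb E\|s_I\|^2\ge c_I'v$ for large $d$, where $c_I'>0$. Choose $\alpha$ small compared with $c_I'$. Then

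$$\mathbb EX\ge-2\eta\big(\max_I\bar\psi+\epsilon_d\big)+\frac{c_I'}2\,\frac{\eta^2v}{Z}.\tag{3.3}$$

*Second moment.* The coefficients of $\psi_w$ are bounded, so

$$|u^\top Gs|\le CZ+C\sum_{j=0}^{pk}|u^\top GH^jn|,\qquad s^\top Gs\le C(Z+\|n\|^2).$$

Using (2.5) and $Z\ge\alpha\eta v$, we obtain

$$\mathbb EX^2\le C\eta^2+C\Big(\gamma+\frac\eta\alpha\Big)\frac{\eta^2v}{Z}.\tag{3.4}$$

*Large downward jumps.* We have $u^+=(\mathrm{Id}-\eta\psi_w(H))u-\eta\psi_w(H)n$. For small $\eta$ this gives

$$\sqrt{Z^+}\ge\tfrac12\sqrt Z-C_1\eta\|n\| .\tag{3.5}$$

Let $\mathcal B$ be the event $4C_1\eta\|n\|>\sqrt{\alpha\eta v}$. Outside $\mathcal B$ we have $Z^+\ge Z/16$. Since $\log(1+X)\ge X-X^2/(1+X)$, it follows that

$$\mathbb E\log(1+X)\ge\mathbb EX-16\,\mathbb EX^2-\mathbb E\big[\log^+(Z/Z^+);\mathcal B\big].\tag{3.6}$$

We claim that the last term is $o(\eta)$, uniformly in $d$, $b$ and $u$.

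In Model A, put $Y=4C_1\sqrt{\eta/\alpha}\,\|\xi\|$, so that $\mathcal B=\{Y>1\}$. From (3.5) and $Z^+\ge\alpha\eta v$, we get $\sqrt{Z/Z^+}\le2+Y/2$. The term is therefore at most $C\,\mathbb EY^4\le C\eta^2/\alpha^2$.

In Model R, (2.4) gives $\|n\|/\sqrt v\le C(1+\chi+\|\xi\|^2)$. The chi-squared tail bound then yields, for small $\eta$,

$$\Pr(\mathcal B)\le2\exp\big(-\alpha'\min(b,d)\,\eta^{-1/2}\big),$$

where $\alpha'>0$ does not depend on $d,b,\eta$. Because $\eta\le\min(1,2b/d)$, we have

$$\min(b,d)\,\eta^{-1/2}\ge\max\big(\eta^{-1/2},\sqrt{d/2}\big).$$

Also $\alpha\eta v\le Z\le(K+1)v$ at every state. By Lemma 3.4 and Cauchy–Schwarz, the term is at most $C\log(2d/(\alpha\eta))\Pr(\mathcal B)^{1/2}$. This is $o(\eta)$ uniformly, as claimed.

Finally, insert (3.3) and (3.4) into (3.6). For large $d$ and small $\eta$, the coefficient of $\eta^2v/Z$ is nonnegative, and the other errors total at most $2\delta\eta$. ∎

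For comparison, consider the exact inverse with $c=0$ in Model R. A direct computation gives

$$\mathbb E\|u^+\|^2=\Big((1-\eta)^2+\frac{\eta^2(d+1)}b\Big)\|u\|^2+\frac{\eta^2\tau^2d}b .$$

This contracts at every batch size, provided $\eta<2b/(b+d+1)$.

**Theorem 3.6 (Dichotomy for small batches).** In Model R, let $c\ne c_*$. There are $r,\beta_0>0$ such that the following holds for large $d$ and every $1\le b\le\beta_0d$.

(a) If $c<c_*$, there is an interval $I$ of positive length, independent of $d$ and $b$, such that every deterministic schedule $\eta_t\ge0$ gives

$$\mathbb E\|u_T\|\ge\|(u_0)_I\|\prod_{t<T}(1+r\eta_t).$$

For every constant $0<\eta\le2b/d$ and every initial point, almost surely

$$\liminf_{T\to\infty}\frac1T\log\|u_T\|\ge r\eta .$$

(b) If $c>c_*$ and $\eta d/b$ is below a fixed positive constant, then

$$\mathbb E\|u^+\|^2\le(1-r\eta)\|u\|^2+C\eta^2\tau^2d/b .$$

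*Proof.* (a) By continuity, choose $I$, $r$ and $\beta_0\le1$ such that $\psi_{\sigma+\nu}\le-2r$ on $I$ whenever $|\nu|\le\beta_0$. By (2.6), this applies to every state. Jensen's inequality and Lemma 3.2 give

$$\mathbb E\|u_I^+\|\ge\|\mathbb Eu_I^+\|\ge(1+r\eta_t)\|u_I\|,$$

which proves the first assertion.

For the second, apply Lemma 3.5 with $\delta=r$ and $K=1$, and decrease $\beta_0$ so that $2\beta_0\le\eta_0$. Then $\mathbb E\Delta\log Z\ge2r\eta$. Since $\log Z-\log v$ is bounded, Lemma 3.4 gives the assertion.

(b) Choose $r$ and $\beta_0\le1$ such that $\psi_{\sigma+\nu}\ge2r$ on $\Lambda$ whenever $|\nu|\le\beta_0$. Lemma 3.2 and (2.5) give

$$\mathbb E\|u^+\|^2\le(1-2r\eta)\|u\|^2+C\eta^2(\tau^2+\|u\|^2)d/b .$$

The claim follows when $C\eta d/b\le r$. ∎

### 3.4 The Error Floor and the Critical Batch Size

#### 3.4.1 Motivation

The unstable components grow until they are large enough to change the CG polynomial. At rest, one expects $\bar\psi\ge0$ on the spectrum, with equality wherever error remains. These are the optimality conditions of the convex program

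$$\min_{Q\in\mathcal V}\ \int(1-Q)^2\,d\sigma\qquad\text{subject to}\qquad Q(\lambda)+c\lambda\ge0\ \text{ on }\Lambda .\tag{3.7}$$

Its objective is strictly convex and $Q=\lambda^p$ is strictly feasible. Let $Q^*$ be its solution, and put $P^*=1-Q^*$ and $\psi^*=Q^*+c\lambda$. By Slater's condition, there is a finite nonnegative measure $\pi$ on $\{\psi^*=0\}$ such that

$$\int P^*R\,d\sigma+\int R\,d\pi=0\qquad(R\in\mathcal V).\tag{3.8}$$

Taking $R=\lambda^p$ shows that $\psi^*\not\equiv0$. By Descartes' rule of signs, $\psi^*$ has at most $k$ zeros in $\Lambda$. The space $\mathcal V$ interpolates arbitrary values at these points, so (3.8) determines $\pi=\sum_j\pi_j\delta_{\lambda_j^*}$ uniquely. Define

$$\phi=\sum_j\frac{\pi_j}{1+c\lambda_j^*}.$$

We have $\pi=0$ exactly when $Q_\sigma$ is feasible. Hence $\phi>0$ if and only if $c<c_*$.

#### 3.4.2 Convergence Analysis

The following identity holds for every signal measure. It allows us to treat all initial points.

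**Lemma 3.7 (Dissipation identity).** Let $\ell(\lambda)=1+c\lambda$. For a finite nonnegative measure $\nu$ on $\Lambda$, put $\psi=\psi_{\sigma+\nu}$ and

$$D(\nu)=\int(\psi-\psi^*)^2\,d\sigma+\int(\psi^2+\ell\psi^*)\,d\nu\ \ge0 .$$

Then

$$\int(\ell+\psi^*)\,\psi\,d\nu-\int\psi\,d\pi=D(\nu).\tag{3.9}$$

Moreover, $|\nu|\le C(1+D(\nu))$, and for every $\varepsilon>0$ there is $C_\varepsilon$ such that

$$\big||\nu|-\phi\big|\le\varepsilon+C_\varepsilon D(\nu).\tag{3.10}$$

*Proof.* Let $P=P_{\sigma+\nu}=\ell-\psi$ and $R=P-P^*=\psi^*-\psi\in\mathcal V$. Subtract (3.8) from (2.2) for $\sigma+\nu$. Since $R=-\psi$ on the support of $\pi$, we get

$$\int R^2\,d\sigma+\int PR\,d\nu+\int\psi\,d\pi=0 .$$

Now $PR=\psi^2+\ell\psi^*-(\ell+\psi^*)\psi$, which gives (3.9).

Lemma 2.1(b) and Cauchy–Schwarz give $\int\psi^2\,d(\sigma+\nu)\ge\kappa^{-4p}|\nu|$. Since $\psi$ is bounded, this proves $|\nu|\le C(1+D(\nu))$.

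If $D(\nu)=0$, then $\psi=\psi^*$ and $\nu$ is supported on $\{\psi^*=0\}$. On that set $P^*=\ell$, so (2.2) says that $\ell\nu$ satisfies (3.8). Hence $\ell\nu=\pi$ and $|\nu|=\phi$.

The function $D$ is weakly continuous, and its sublevel sets are weakly compact by the mass bound. It therefore has a positive infimum on $\{\,||\nu|-\phi|\ge\varepsilon\,\}$. Together with the mass bound, this gives (3.10). ∎

**Theorem 3.8 (Exact error floor).** In Model A, for every $\varepsilon>0$ there are $d_0,\eta_0$ with the following property. For $d\ge d_0$, every constant $0<\eta\le\eta_0$, every batch size and every initial point,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\left|\frac{\|u_t\|^2}{v}-\phi\right|\le\varepsilon .$$

Thus the squared error settles near $\phi\operatorname{tr}(H^{p-2}\Sigma)/b$, however small the learning rate is. With the exact inverse, the limiting mean squared error is $O(\eta v)$.

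*Proof.* Fix $\delta>0$. The polynomials $\psi_m$ are uniformly Lipschitz on $\Lambda$. Choose intervals $I_j\ni\lambda_j^*$ on which they all oscillate by at most $\delta$. Let $Z_j$ be the functions given by Lemma 3.5, and put $U=\sum_j\pi_j\log Z_j$. For large $d$ and small $\eta$,

$$\mathbb E\Delta U\ge-2\eta\int\bar\psi\,d\pi-4|\pi|\delta\eta .\tag{3.11}$$

Let $N(u)=\int(\ell+\psi^*)\,d\nu_u$. Lemma 3.2 and (2.5) give

$$\mathbb E\Delta N\le-2\eta\int(\ell+\psi^*)\bar\psi\,d\nu_u+C\eta(\epsilon_d+\eta)(1+|\nu_u|).$$

Set $V=N-U$. By (3.9) and the mass bound, for large $d$ and small $\eta$,

$$\mathbb E\Delta V\le-\eta D(\nu_u)+C\delta\eta,$$

where $C$ does not depend on $\delta$.

The function $V$ is bounded below, since $N\ge\|u\|^2/v$ and $U$ grows only logarithmically. Summing over $t$ gives

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb ED(\nu_{u_t})\le C\delta .$$

Apply (3.10) with $\varepsilon/2$ and choose $\delta$ small. ∎

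In Model R the noise grows with the error. Combining $|\nu_u|\approx\phi$ with (2.6) suggests a transition at $b=\phi d$.

**Theorem 3.9 (Critical batch size).** In Model R, let $c=0$ and assume $\max_\Lambda Q^*<4$. Let $b/d\to\beta\in(0,\infty)$ with $\beta\ne\phi$, and let $\varepsilon>0$. There are $r,\eta_0>0$ and $d_0$ such that the following holds for $d\ge d_0$, every constant $0<\eta\le\eta_0$ and every initial point.

(a) If $\beta<\phi$, then $\liminf_T T^{-1}\log\|u_T\|\ge r\eta$ almost surely.

(b) If $\beta>\phi$ and $\tau=0$, then $\limsup_T T^{-1}\log\|u_T\|\le-r\eta$ almost surely.

(c) If $\beta>\phi$ and $\tau>0$, then

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr\left(\left|\frac{\|u_t\|^2}{\tau^2}-\frac{\phi}{\beta-\phi}\right|>\varepsilon\right)\le\varepsilon .$$

*Proof.* Here $\ell=1$, $\psi^*=Q^*$ and $|\pi|=\phi$. Put $a=1-\frac12\sqrt{\max_\Lambda Q^*}>0$. For any real $\psi$, we have $|\psi^*\psi|\le(1-a)(\psi^2+\psi^*)$. Therefore (3.9) implies

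$$\int\bar\psi\,d\nu_u-\int\bar\psi\,d\pi\ge aD(\nu_u).\tag{3.12}$$

Let $\beta_d=b/d$. Define $U$ as in the previous proof, using Lemma 3.5 with $K=\beta+1$ and $\eta_0\le\beta$. Set $V=\beta_d\log v-U$. By concavity of the logarithm and Lemma 3.2,

$$\beta_d\,\mathbb E\Delta\log v\le\frac{\mathbb E\Delta\|u\|^2}{v}\le-2\eta\int\bar\psi\,d\nu_u+C\eta(\epsilon_d+\eta).$$

With (3.11) and (3.12), this gives, for large $d$ and small $\eta$,

$$\mathbb E\Delta V\le-2a\eta D(\nu_u)+C\delta\eta,\tag{3.13}$$

where $C$ does not depend on $\delta$. Each $\log(Z_j/v)$ is bounded for fixed $\eta$, so

$$V=(\beta_d-\phi)\log v+\text{a bounded function}.\tag{3.14}$$

In case (a), $|\nu_u|\le\beta_d$ at every state. In case (b), $|\nu_u|=\beta_d$. In both cases $|\nu_u|$ stays a fixed distance from $\phi$, so (3.10) gives $D(\nu_u)\ge D_0>0$. For small $\delta$, the right side of (3.13) is at most $-aD_0\eta$. Lemma 3.4 now yields, almost surely,

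$$\limsup_{T\to\infty}\frac{(\beta_d-\phi)\log v(u_T)}T\le-aD_0\eta .$$

The two signs of $\beta-\phi$ give (a) and (b).

In case (c), $v\ge\tau^2/\beta_d$, so $V$ is bounded below by (3.14). Sum (3.13) and apply (3.10). The long-run average of $\mathbb E\big||\nu_{u_t}|-\phi\big|$ can then be made arbitrarily small. By (2.6),

$$\frac{\|u\|^2}{\tau^2}=\frac{|\nu_u|}{\beta_d-|\nu_u|},$$

and Markov's inequality proves (c). ∎

## 4. Examples

We now evaluate $c_*$ and $\phi$. For $k=1$, the polynomial $Q_\sigma$ is a positive multiple of $\lambda^p$. Hence $c_*<0$ and $\phi=0$ for every spectrum.

### 4.1 Wishart and Inverse-Wishart Spectra

For $0<q<1$, let $\mu=(1-q)^2$ and $L=(1+q)^2$. Define

$$d\mathrm{MP}=\frac{\sqrt{(L-\lambda)(\lambda-\mu)}}{2\pi q^2\lambda}\,d\lambda,\qquad d\sigma=\frac{1-q^2}{\lambda}\,d\mathrm{MP}.$$

The first measure is the Marchenko–Pastur law. The second is its image under $\lambda\mapsto\mu L/\lambda$, which is the limiting inverse-Wishart law up to scale.

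With $p=1$, this $\sigma$ arises in Model A when the noise is isotropic and the eigenvalues of $H$ are the quantiles of $\mathrm{MP}$. It arises in Model R when they are the quantiles of $\sigma$.

**Proposition 4.1 (Failure for every $k\ge2$).** Let $p=1$ and take this $\sigma$.

(a) For every $k\ge2$, we have $c_*>0$ when $\kappa$ is sufficiently large.

(b) For $k=2$, we have $c_*=2q-1$, which is positive exactly when $\kappa>9$. In that case, for $c=0$, the condition $\max_\Lambda Q^*<4$ holds and

$$\phi=\frac{\sqrt\kappa-3}{5\sqrt\kappa\,(\sqrt\kappa+1)} .$$

*Proof.* (a) The polynomial $P_\sigma$ is orthogonal for $\mathrm{MP}$, which is a Bernstein–Szegő weight [15, §2.6]. With $\lambda=1+q^2+2q\cos\vartheta$ and the normalization $P_\sigma(0)=1$,

$$P_\sigma(\lambda)=(-q)^k\,\frac{\sin(k+1)\vartheta+q\sin k\vartheta}{\sin\vartheta}.$$

Take $\vartheta=\frac{2k-3}{2k+1}\pi\in(0,\pi)$. As $q\to1$, the right side tends to $1/\sin(\vartheta/2)>1$. So $Q_\sigma$ is negative at this point for $q$ near $1$.

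(b) For $k=2$ the formula gives $Q_\sigma=\lambda(2+q^2-\lambda)$. Hence $c_*=L-2-q^2=2q-1$.

The measure $\mathrm{MP}$ has mean $1$. The measure $\lambda\,d\mathrm{MP}$ is the semicircle law with mean $1+q^2$ and variance $q^2$. Using these moments with $R=\lambda(L-\lambda)$ and $R=\lambda$, one checks that (3.8) holds for

$$Q^*=\frac{2+q}{5q}\,\lambda(L-\lambda)$$

and the multiplier

$$\frac{(1-q)(2q-1)}{5(1+q)}\,\delta_L .$$

For $q>\frac12$ this multiplier is positive, and $Q^*$ is feasible and vanishes at $L$. So the pair is optimal. Also

$$\max_\Lambda Q^*\le\frac{(2+q)(1+q)^4}{20q}<4 .$$

Substituting $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ gives the formula for $\phi$. ∎

For $\kappa=49$ we get $\phi=1/70$, the value quoted in the introduction.

The squared system of [5] fails as well. Take $p=2$ and isotropic additive noise, and let the eigenvalues of $H^2$ be the quantiles of the inverse-Wishart law above. Part (a) then applies in the variable $\lambda^2$, so $c_*>0$ for every $k\ge2$ when the condition number is large enough.

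### 4.2 Power-Law Spectra

Let $p=1$ and $d\sigma\propto\lambda^{-1-1/a}\,d\lambda$ on $[\mu,1]$, with $a>1$. In Model R this corresponds to eigenvalues $\lambda_i\propto(i+i_0)^{-a}$ with $i_0$ proportional to $d$.

As $\mu\to0$, the polynomial $P_\sigma$ converges to the Jacobi polynomial for the weight $\lambda^{-1/a}$ on $[0,1]$. The endpoint values of Jacobi polynomials [15, §4.1] give

$$P_\sigma(1)\to(-1)^k\prod_{j=1}^k\frac{j}{j-1/a}.$$

Hence $c_*>0$ for every even $k$ once the condition number is large enough.

## 5. Conclusion

Under minibatch noise, a more accurate Hessian inverse can make an algorithm worse. One CG step and the exact inverse are stable in situations where an intermediate number of steps leaves a persistent error or diverges. The threshold $c_*$ gives the weight that HessianFR's gradient term needs to prevent this. The multiplier of (3.7) gives the cost of falling short.

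Our results concern Gaussian models, exact Hessians, a fixed number of CG steps started at zero, and noise of high effective dimension. They do not cover warm starts, subsampled Hessians, Adam preconditioning or the diagonal approximation of [5], and we do not claim that they explain the GAN experiments there. The condition $\max_\Lambda Q^*<4$ is used only in Theorem 3.9, and we do not know whether it can be removed.
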